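# Minimax Estimation of Exceedance Functions of Conditional Fréchet Means from Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The exceedance function of a conditional Fréchet mean gives, for each threshold, the fraction of the covariate space on which a scalar summary of the mean exceeds that threshold. We determine, up to logarithmic factors, how well it can be estimated when each observation is replaced by an arbitrary outlier with probability $\varepsilon$. The covariate lies in $[0,1]^p$, the joint law is $\beta$-Hölder in the covariate with $\beta>1$, the cost grows quadratically, and the thresholds are regular. For responses in a Riemannian ball of radius less than half the injectivity radius, with means in its interior and a smooth nonconstant summary, the minimax rate near a noncritical value is

$$
n^{-\frac{\beta}{2\beta+1}}+n^{-\frac{4\beta-2}{4\beta+p+1}}+n^{-\frac{\beta^2}{2\beta+p}}+\varepsilon^{\frac{\beta}{\beta+1}}+\Big(\frac{\varepsilon^2}{n}\Big)^{\frac{2\beta-1}{4\beta+p+2}}+\Big(\frac{\varepsilon}{n}\Big)^{\frac{2\beta-1}{2\beta+p+1}} .
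$$

No term can be omitted. The last two come from outliers that hide in the sampling noise, so the rate need not be the sum of the clean rate and the population effect of contamination. For $\beta=2$, that sum has the right exponent at every polynomial contamination level exactly when $p\le 8$. In compact metric spaces with polynomial covering numbers, we attain $n^{-\beta/(2\beta+p)}+\varepsilon^{\beta/(\beta+1)}$ up to logarithms, for both the exceedance set and its volume. On an open book this slower rate is optimal, up to logarithms, even for the volume. The estimators use $\beta$, $\varepsilon$ and the constants of the model, and are not claimed to be computationally efficient.

## 1. Introduction

Fréchet regression describes how the center of a random object, such as a network, a covariance matrix or a tree, depends on covariates (Petersen and Müller, 2019). Often the aim is to find where this center behaves unusually, and how large that region is. Hong, Xu and Wood (2026) formalize these two aims through the exceedance set and the exceedance function. They deduce consistency of plug-in estimators from uniform convergence of the regression estimator. Separately, they propose a median-of-means Fréchet regression for contaminated samples.

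Taken together, their two applications raise a question: how accurately can the extent of an exceedance be recovered from data that contain outliers? Uniform convergence does not settle this, because errors along the boundary of the set can cancel in its volume. Median-of-means does not settle it either. It needs more blocks than outliers, so its guarantee is that of a sample of size about $1/\varepsilon$.

For clean scalar data, optimal rates for level sets are classical (Tsybakov, 1997; Rigollet and Vert, 2009). The closest result on their volume is due to Chen and Gao (2025). They prove the lower bound $n^{-\beta/(2\beta+1)}$ and attain it under additional smoothness conditions. Qiao (2021) studies related surface integrals, and Munch and Gerds (2026) study sublevel-set probabilities of treatment effects. For object-valued responses, Schötz (2022) obtains rates for the regression function, and Im and Kurisu (2026) study its robust estimation.

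Under contamination, many minimax rates are the sum of the clean rate and a total variation modulus of continuity (Donoho and Liu, 1988; Chen, Gao and Ren, 2018). Testing problems with many parameters can behave differently (Canonne et al., 2022, 2023). We show that the volume of an exceedance set inherits this behavior, and we find its rate.

In summary, under Conditions (E0)–(E3) below, we establish:

- A robust rate for exceedance sets in general metric spaces. Its contamination term $\varepsilon^{\beta/(\beta+1)}$ has an exponent free of the covariate dimension (Theorem 1).
- Optimality of this rate on an open book, up to logarithms, even for the volume at one threshold (Theorem 2).
- The minimax rate of the exceedance function on Riemannian balls, up to logarithms, for all $\beta>1$, $p\ge1$ and $\varepsilon\le1/2$ (Theorems 3 and 4). The upper bound covers generalized Fréchet means with smooth cost.

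Several ingredients have earlier sources. The pilot estimator follows the minimum distance principle of Donoho and Liu (1988). Multiscale estimation of polynomial functionals goes back to Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). The two interaction terms correspond to the two tolerance regimes of Canonne et al. (2022). The main new steps are a nested truncation that makes corrections of every order robust, and a proof that the resulting errors reduce to six terms.

Section 2 states the model and treats general metric spaces. Section 3 treats smooth parameter spaces, and Section 4 concludes. The proofs are in the Supplementary Material.

## 2. Exceedance set estimation under contamination

Let $X\in\mathcal X=[0,1]^p$ have density $g_X$, and let $Y$ take values in a measurable space $\Theta$. Given a parameter space $(\Omega,d)$ and a measurable cost $W:\Omega\times\Theta\to\mathbb R$, the generalized conditional Fréchet mean is

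$$
m(x)=\arg\min_{\nu\in\Omega}F(\nu,x),\qquad F(\nu,x)=g_X(x)\,\mathbb E[W(\nu,Y)\mid X=x].
$$

The choice $W=d^2$ gives Fréchet regression. For a summary $\Lambda:\Omega\to\mathbb R$, put

$$
\Delta(x)=\Lambda(m(x)),\qquad L(\rho)=\{x\in\mathcal X:\Delta(x)\ge\rho\},\qquad \ell(\rho)=\lambda\{L(\rho)\},
$$

where $\lambda$ is Lebesgue measure. Summaries of several conditional means are included by taking $\Omega$ to be a product.

Fix $\beta>1$, a constant $A\ge2$ and a compact interval $I$ of thresholds, possibly a single point. Write $b=\lceil\beta\rceil-1$. The $C^\beta$ norm bounds the derivatives up to order $b$ and the $(\beta-b)$-Hölder constants of those of order $b$.

**(E0)** The space $\Omega$ is compact and is covered by $(A/s)^A$ balls of radius $s$, for $0<s\le1$. Moreover $|W|\le A$, and $\Lambda$ and every $W(\cdot,y)$ are $A$-Lipschitz.

**(E1)** For one version of the conditional law and every measurable $\varphi:\Theta\to[-1,1]$, the function $x\mapsto g_X(x)\mathbb E[\varphi(Y)\mid X=x]$ has $C^\beta$ norm at most $A$.

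**(E2)** For all $\nu$ and $x$, $F(\nu,x)-F(m(x),x)\ge A^{-1}d^2(\nu,m(x))$.

**(E3)** Whenever $\Delta(x)$ is within $1/A$ of $I$, there is a coordinate $j$ with $x_j\in[1/A,1-1/A]$ and the following property. One of $\Delta$ and $-\Delta$ increases at rate at least $1/A$ in that coordinate throughout $\{x'\in\mathcal X:|x'-x|_\infty\le1/A\}$.

Condition (E1) holds if the conditional densities of $X$ given $Y=y$ are uniformly bounded in $C^\beta$. Hong, Xu and Wood (2026) assume this with $\beta=2$ for local regression. Condition (E2) holds for $W=d^2$ in a Hadamard space when $g_X\ge1/A$ (Sturm, 2003). Condition (E3) says that the level sets are regular and meet the faces of the cube transversally. The density $g_X$ is unknown.

We assume (E0) throughout and let $\mathcal P$ be the class of laws satisfying (E1)–(E3). We observe $n$ independent draws from $(1-\varepsilon)P+\varepsilon Q$, where $0\le\varepsilon\le1/2$ and $Q$ is any law on $\mathcal X\times\Theta$. For $\mathcal P'\subseteq\mathcal P$, define

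$$
\mathcal R_n(\varepsilon;\mathcal P')=\inf_{\widehat\ell}\ \sup_{P\in\mathcal P'}\ \sup_Q\ \mathbb E\sup_{\rho\in I}|\widehat\ell(\rho)-\ell(\rho)| .
$$

The positive constants $c$ and $C$ may depend on $\beta,p,A,I,\Omega,W,\Lambda$, but never on $n,\varepsilon,P,Q$.

**Theorem 1.** *There is an estimator $\widetilde L$ such that, for all $n\ge2$, $P\in\mathcal P$ and $Q$,*

$$
\mathbb E\sup_{\rho\in I}\lambda\{\widetilde L(\rho)\triangle L(\rho)\}\le C\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+p}}+\varepsilon^{\frac{\beta}{\beta+1}}\Big\}.
$$

*The same bound holds for $\mathcal R_n(\varepsilon;\mathcal P)$.*

One may hope that a volume is easier to estimate than a set. In general it is not. Let $\mathbb T$ be the tripod with three legs of unit length and tips $e_1,e_2,e_3$. The product $[-2,2]\times\mathbb T$ is a compact piece of an open book. This is the local model of phylogenetic tree space at a stratum of codimension one (Billera, Holmes and Vogtmann, 2001; Hotz et al., 2013).

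**Theorem 2.** *Let $\Omega=\Theta=[-2,2]\times\mathbb T$, $W=d^2$ and $\Lambda(\nu)=d^2(\nu,(-1,e_1))$. If $I\ni2$ is sufficiently short and $A$ is sufficiently large, then for all large $n$ and all $\varepsilon\le1/2$,*

$$
\mathcal R_n(\varepsilon;\mathcal P)\ge c\Big\{\frac{n^{-\beta/(2\beta+p)}}{\log n}+\varepsilon^{\frac{\beta}{\beta+1}}\Big\}.
$$

The cause is stickiness. The distance of the mean from the spine of the book is the positive part of a regression function, and the bias created by this kink cannot be removed.

## 3. The minimax rate on smooth parameter spaces

We now add a smoothness condition on the geometry.

**(S)** The space $\Omega$ is a closed ball in $\mathbb R^q$, and $d$ is bi-Lipschitz equivalent to Euclidean distance. The functions $\Lambda$ and $W(\cdot,y)$ are smooth, and each derivative is bounded uniformly in $y$.

Let $\mathcal P^\circ$ consist of the laws in $\mathcal P$ for which every $m(x)$ is at distance at least $1/A$ from the boundary of $\Omega$.

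Call a closed geodesic ball in a complete Riemannian manifold *regular* if its radius is less than half the injectivity radius. In normal coordinates, (S) holds on a regular ball with $W=d^2$ and any smooth $\Lambda$. This covers all balls in Hadamard manifolds. Condition (S) also covers bounded graph Laplacians with the Frobenius metric, on taking a large ball in their linear span.

### 3.1 Upper and lower bounds

Define

$$
\psi(n,\varepsilon)=n^{-\frac{\beta}{2\beta+1}}+n^{-\frac{4\beta-2}{4\beta+p+1}}+n^{-\frac{\beta^2}{2\beta+p}}+\varepsilon^{\frac{\beta}{\beta+1}}+\Big(\frac{\varepsilon^2}{n}\Big)^{\frac{2\beta-1}{4\beta+p+2}}+\Big(\frac{\varepsilon}{n}\Big)^{\frac{2\beta-1}{2\beta+p+1}}. \tag{1}
$$

**Theorem 3.** *Under (S), for all $n\ge3$ and $\varepsilon\le1/2$,*

$$
\mathcal R_n(\varepsilon;\mathcal P^\circ)\le C(\log n)^C\,\psi(n,\varepsilon).
$$

**Theorem 4.** *Let $\Omega=\Theta$ be a regular ball, let $W=d^2$, and let $\Lambda$ be smooth with $\nabla\Lambda(\nu_0)\neq0$ at an interior point $\nu_0$. If $I\ni\Lambda(\nu_0)$ is sufficiently short and $A$ is sufficiently large, then for all large $n$ and all $\varepsilon\le1/2$,*

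$$
\mathcal R_n(\varepsilon;\mathcal P^\circ)\ge c(\log n)^{-\max(4,\beta)}\,\psi(n,\varepsilon).
$$

The terms in (1) have the following sources.

- The first and fourth are the costs of noise and of contamination for a linear integral over the boundary of $L(\rho)$.
- The second is the cost of noise for the quadratic part of the volume.
- The third is the $\beta$-th power of the error in locating the boundary.
- The last two arise because the quadratic part is inferred from excess variation among small cells along the boundary. Outliers can imitate that variation while staying below the noise level of each cell. The fifth term applies when a cell holds many observations, and the sixth when most cells are empty.

The estimator in Theorem 3 starts from the robust pilot of Theorem 1. It expands the volume around the pilot boundary and estimates each product in the expansion across scales. Factors are multiplied from the finest scale to the coarsest, with local averaging and truncation after each multiplication. A median over $O(\log n)$ blocks gives uniformity in $\rho$.

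### 3.2 Comparison with the additive formula

The usual guess for the rate is $\psi(n,0)+\varepsilon^{\beta/(\beta+1)}$. The next result examines it for twice differentiable models.

**Corollary 1.** *In the setting of Theorem 4, let $\beta=2$ and $\varepsilon=n^{-\kappa}$ with $\kappa>0$. Then $\mathcal R_n(\varepsilon;\mathcal P^\circ)=n^{-r+o(1)}$, where*

$$
r=\min\Big\{\frac25,\ \frac4{p+4},\ \frac{2\kappa}3,\ \frac{3+6\kappa}{p+10},\ \frac{3+3\kappa}{p+5}\Big\}.
$$

*The additive formula gives this exponent for every $\kappa$ if and only if $p\le8$.*

For example, $p=20$ gives four phases.

| Range of $\kappa$ | $(0,3/14]$ | $[3/14,1/4]$ | $[1/4,7/18]$ | $[7/18,\infty)$ |
|---|---|---|---|---|
| Exponent $r$ | $2\kappa/3$ | $(1+2\kappa)/10$ | $3(1+\kappa)/25$ | $1/6$ |

Here the additive formula predicts that $n^{3/4}$ outliers leave the exponent unchanged. The true limit is $n^{11/18}$.

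Each of the last four terms of (1) dominates in one of these phases. The first term dominates at $(\beta,p,\varepsilon)=(2,1,0)$, and the second at $(3,12,0)$. Thus all six are needed.

## 4. Conclusion

Under (E0)–(E3), the difficulty of estimating an exceedance function depends on the geometry of the response space. On an open book, the plug-in rate is optimal up to logarithms. On a regular Riemannian ball with $p\ge2$, bias correction gives a polynomial gain on clean data, and (1) describes how contamination erodes that gain.

We have not determined the logarithmic factors. We also leave open adaptation to $\beta$ and $\varepsilon$, efficient computation, and adversaries who inspect the whole sample before corrupting it.

# Supplementary Material

Write $D=p-1$. When $p=1$, an integral over $\mathbb R^D$ means evaluation at a point. A *dyadic* scale is a power of $1/2$.

## S1. Proof of Theorem 1

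Realize the data as a clean sample from $P$ in which each observation is independently replaced with probability $\varepsilon$. Reserve the first $n_0=\lfloor n/2\rfloor$ observations for the pilot. Split the rest into $B=\lceil32\log n\rceil$ blocks, each containing $b+1$ folds of size $N\asymp n/\log n$.

Let $h_0$ be the largest dyadic scale not exceeding $N^{-1/(2\beta+p)}$, and put

$$
\delta=h_0^\beta,\qquad \bar\varepsilon=C(\varepsilon+n^{-1}\log^2n).
$$

By Chernoff's bound, with probability $1-O(1/n)$ the replaced fraction is at most $\bar\varepsilon$ in the first half and in every fold. We may assume that $n$ is large and $\bar\varepsilon$ is small, since otherwise the upper bounds are trivial.

Condition (E3) and Fubini's theorem give, for $\rho\in I$ and small $s$ and $h$,

$$
\lambda\{x:|\Delta(x)-\rho|\le s,\ |x-z|_\infty\le h\}\le Csh^{D}\quad\text{for every }z. \tag{S1}
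$$

Covering $\mathcal X$ by cubes of a fixed size gives $\lambda\{|\Delta-\rho|\le s\}\le Cs$. In particular, $\ell$ is Lipschitz on $I$.

For a measure $\pi$ on $\mathcal X$, write $\pi_h(x)=h^{-p}\pi\{x':|x'-x|_\infty\le h\}$.

**Lemma S1.** *Let $P\in\mathcal P'\subseteq\mathcal P$. There is an estimator $\widetilde P\in\mathcal P'$, computed from the first half of the data, with the following property. With probability $1-O(1/n)$, there is a measure $\pi$ of mass at most $4\bar\varepsilon$ such that, for all dyadic $h\in[h_0,1/2]$ and all $x,\nu,\nu'$ and $\rho\in I$,*

$$
|(F-\widetilde F)(\nu,x)-(F-\widetilde F)(\nu',x)|\le C\{h^\beta+\pi_h(x)\}d(\nu,\nu')+2n^{-2}, \tag{S2}
$$

$$
d(m(x),\widetilde m(x))\le C\{h^\beta+\pi_h(x)\}, \tag{S3}
$$

$$
\lambda\{x\in L(\rho)\triangle\widetilde L(\rho):|\Delta(x)-\rho|>Ch^\beta\}\le C\bar\varepsilon/h. \tag{S4}
$$

*Tildes denote quantities computed under $\widetilde P$. The event and the measure $\pi$ depend only on the first halves of the clean and observed samples.*

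*Proof.* Take a smooth function supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,b$. Let $K_{x,h}$ be the corresponding product kernel of bandwidth $h$ at $x$, reflected in each coordinate so that it points into $\mathcal X$. For a data set of size $n_0$, put

$$
\widehat F_h(\nu,x)=n_0^{-1}\sum_iK_{x,h}(X_i)W(\nu,Y_i).
$$

Call the data set *typical for $P$* if, for all $h,x,\nu,\nu'$ as above,

$$
|(\widehat F_h-F)(\nu,x)-(\widehat F_h-F)(\nu',x)|\le C_1h^\beta d(\nu,\nu')+n^{-2}.
$$

For clean data, (E0) and (E1) bound the bias of this increment by $Ch^\beta d(\nu,\nu')$. Its summands have size at most $Ch^{-p}d(\nu,\nu')$ and variance at most $Ch^{-p}d^2(\nu,\nu')$. Also $nh^{2\beta+p}\ge c\log n$.

Apply Bernstein's inequality on nets of mesh $n^{-C}$, which have polynomial cardinality, and extend by Lipschitz continuity. For large $C_1$, the clean first half is typical with probability $1-O(1/n)$, even with $n^{-2}/2$ in place of $n^{-2}$.

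Choose $\widetilde P\in\mathcal P'$ so that changing at most $\bar\varepsilon n_0$ observed points produces a data set typical for $\widetilde P$. If there is no such law, choose a fixed one. The functions $F$ and the pairs $(x,W(\cdot,y))$ form totally bounded sets in the supremum norm. By the slack just noted, the search can be restricted to fixed finite nets, so the choice is measurable.

The fitted data set and the clean one differ in at most $2\bar\varepsilon n_0$ places. Let $\pi$ put mass $1/n_0$ at both covariate values in each such place. Subtracting the two typicality inequalities gives (S2).

Adding (E2) for $P$ and for $\widetilde P$ gives

$$
2A^{-1}d^2(m,\widetilde m)\le(F-\widetilde F)(\widetilde m,x)-(F-\widetilde F)(m,x).
$$

With (S2) and $h^\beta\ge1/n$, this proves (S3). Thus $|\Delta-\widetilde\Delta|\le C_*(h^\beta+\pi_h)$ for a constant $C_*$. Since $\pi_h\le4\bar\varepsilon h^{-p}$, the norm $\|\Delta-\widetilde\Delta\|_\infty$ is small.

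For (S4), consider the shell

$$
\mathcal S_h=\{2C_*h^\beta<|\Delta-\rho|\le2C_*(2h)^\beta\}.
$$

On $L\triangle\widetilde L$ we have $|\Delta-\rho|\le|\Delta-\widetilde\Delta|$. Hence only shells with small $h$ meet this set, and $\pi_h>h^\beta$ on the intersection. By Fubini's theorem and (S1),

$$
\lambda\{\mathcal S_h\cap(L\triangle\widetilde L)\}\le h^{-\beta}\int_{\mathcal S_h}\pi_h\le Ch^{-\beta-p}\,\bar\varepsilon\,h^{\beta+D}=C\bar\varepsilon/h .
$$

Summing over the scales $h,2h,4h,\dots$ proves (S4). ∎

By (S1) and (S4), $\lambda(L\triangle\widetilde L)\le C(h^\beta+\bar\varepsilon/h)$ uniformly in $\rho\in I$. Taking $h\asymp\max\{h_0,\bar\varepsilon^{1/(\beta+1)}\}$ proves Theorem 1. ∎

## S2. Proof of Theorem 3

Use Lemma S1 with $\mathcal P'=\mathcal P^\circ$. If $\bar\varepsilon>h_0^{\beta+1}$, the plug-in estimator $\widetilde\ell$ has error at most $C\bar\varepsilon^{\beta/(\beta+1)}$, which suffices. Assume therefore that $\bar\varepsilon\le h_0^{\beta+1}$. Condition on the first halves of the clean and observed samples, on the event of Lemma S1. Fix $\rho\in I$.

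### S2.1 Localization and expansion

Put $G=\nabla_\nu F$. By (E1) and (S), $G$ and its $\nu$-derivatives are bounded in $C^\beta(\Omega\times\mathcal X)$.

Condition (E1) makes $F(\nu,\cdot)-F(\nu',\cdot)$ Lipschitz with constant $Cd(\nu,\nu')$. The argument for (S3) then shows that $m$ is Lipschitz. By (E2), the eigenvalues of $\partial_\nu G(m(x),x)$ are bounded below. The implicit function theorem therefore bounds $m$ and $\Delta$ in $C^\beta$.

The same holds for the pilot. Since $\|\Delta-\widetilde\Delta\|_\infty\to0$, interpolation gives $\|\nabla\Delta-\nabla\widetilde\Delta\|_\infty\to0$.

Fix a small dyadic constant $\eta$. Take a smooth partition of unity $\{\chi_E\}$ subordinate to the cubes $E$ of side $2\eta$ centered on $\eta\mathbb Z^p$. If $|\widetilde\Delta-\rho|>\eta$ on $E\cap\mathcal X$, then $L$ and $\widetilde L$ agree there.

Otherwise, apply (E3) to $\widetilde P$ at a point of $E$ where $|\widetilde\Delta-\rho|\le\eta$. Write $x=(t,u)$, where $t$ is the selected coordinate, reflected if necessary so that $\widetilde\Delta$ increases in $t$. Let $U$ be the projection of $E\cap\mathcal X$ on the remaining coordinates.

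For $u\in U$, both $\Delta(\cdot,u)$ and $\widetilde\Delta(\cdot,u)$ have slope at least $1/(2A)$ near $E$. They cross $\rho$ at points $\tau(u)$ and $\widetilde\tau(u)$ within $C\eta$ of $E$. With $H(t,u)=\int_t^\infty\chi_E(s,u)\,ds$, the contribution of $E$ to $\ell(\rho)-\widetilde\ell(\rho)$ is

$$
\int_U\{H(\tau(u),u)-H(\widetilde\tau(u),u)\}\,du. \tag{S5}
$$

The number of cubes is bounded, so it suffices to estimate (S5). The functions $\widetilde\tau$ and $\widetilde\nu(u)=\widetilde m(\widetilde\tau(u),u)$ are bounded in $C^\beta$.

Divide $U$ into dyadic cells of side $h_0$. Call a cell *good* if the $3h_0$-neighborhood of the graph of $\widetilde\tau$ over it has $\pi$-mass at most $h_0^{\beta+p}$. Let $U_g$ be the union of the good cells. These neighborhoods have bounded overlap, so

$$
\lambda(U\setminus U_g)\le C\bar\varepsilon h_0^{-\beta-1}. \tag{S6}
$$

The part of (S5) over $U\setminus U_g$ is bounded by the measure of $L\triangle\widetilde L$ in the corresponding columns of $E$. Split this set according to whether $|\Delta-\rho|>C\delta$. By (S4) and (S6), its measure is at most

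$$
C\bar\varepsilon/h_0+C\delta\,\lambda(U\setminus U_g)\le C\bar\varepsilon/h_0\le C\bar\varepsilon^{\beta/(\beta+1)}. \tag{S7}
$$

Write $z=(\nu,t)$ and $\widetilde z(u)=(\widetilde\nu(u),\widetilde\tau(u))$. For multi-indices $|\alpha|\le b$, define

$$
e_\alpha(u)=\partial_z^\alpha(G-\widetilde G)(\widetilde z(u),u).
$$

**Lemma S2.** *On $U_g$ we have $|e_\alpha|\le Ch_0^{\beta-|\alpha|}$. Up to an error $O(\delta^\beta)$, the integrand of (S5) is there a sum of a bounded number of terms*

$$
a(u)\prod_{i=1}^ke_{\alpha_i}(u),\qquad 1\le k\le b+1,\qquad \sum_{i=1}^k|\alpha_i|\le k-1. \tag{S8}
$$

*Each factor denotes one coordinate of $e_{\alpha_i}$. The coefficients $a$ are bounded on $U$ and determined by the pilot.*

*Proof.* Let $u\in U_g$. Within distance $h_0$ of $(\widetilde\tau(u),u)$ we have $\pi_{h_0}\le\delta$. Apply (S2) to points $\nu,\nu'$ at distance $1/n$. This gives $|G-\widetilde G|\le C\delta$ on the $h_0$-ball about $\widetilde z(u)$.

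The Taylor polynomial of $G-\widetilde G$ at $\widetilde z(u)$ is therefore $O(\delta)$ on that ball. Equivalence of norms on polynomials gives the bound on $e_\alpha$. By (S3) and monotonicity, the vector $w=(m(\tau,u),\tau)-\widetilde z$ satisfies $|w|\le C\delta$.

Put $\mathcal G(z)=(G(z,u),\Lambda(\nu)-\rho)$, and define $\widetilde{\mathcal G}$ in the same way. Then $\widetilde{\mathcal G}(\widetilde z)=0$ and $\mathcal G(\widetilde z+w)=0$. The Jacobian $\mathcal J$ of $\widetilde{\mathcal G}$ at $\widetilde z$ has a bounded inverse. Indeed, its block $\partial_\nu\widetilde G$ has one, and the Schur complement of that block is $\partial_t\widetilde\Delta\ge1/A$.

Taylor's formula gives $w=\Xi(w)+O(\delta^\beta)$, where

$$
\Xi(v)=-\mathcal J^{-1}\Big\{\sum_{2\le|\alpha|\le b}\partial^\alpha\widetilde{\mathcal G}(\widetilde z)\frac{v^\alpha}{\alpha!}+\sum_{|\alpha|\le b}(e_\alpha,0)\frac{v^\alpha}{\alpha!}\Big\}.
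$$

We have $|\Xi(0)|\le C\delta$, and $\Xi$ has Lipschitz constant $O(h_0^{\beta-1})$ on balls of radius $O(\delta)$ about zero. The iterates $w_0=0$, $w_{i+1}=\Xi(w_i)$ therefore satisfy

$$
|w_{b+1}-w|\le C\delta h_0^{(b+1)(\beta-1)}+C\delta^\beta\le C\delta^\beta .
$$

Substitute the $t$-coordinate of $w_{b+1}$ into the Taylor polynomial of $H$ of degree $b$. This approximates the integrand within $O(\delta^\beta)$ by a polynomial in the $e_\alpha$.

Give a monomial $\prod_i e_{\alpha_i}$ the weight $\sum_i(1-|\alpha_i|)$. If every monomial of $v$ has weight at least one, the same holds for $v^\alpha$ with $|\alpha|\ge1$, and for every $e_\alpha v^\alpha$. By induction, all monomials obtained satisfy $\sum_i|\alpha_i|\le k-1$.

A monomial of degree $k$ is thus $O(h_0^{\beta+(k-1)(\beta-1)})$. This is $O(\delta^\beta)$ when $k-1\ge\beta$, so those monomials may be discarded. ∎

### S2.2 Robust estimation of one product

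Consider a factor $e_\alpha$. Write $\alpha=(\alpha',j)$, where $j$ is the order in $t$. Put

$$
G^\flat(s,u)=\partial_\nu^{\alpha'}G(\widetilde\nu(u),\widetilde\tau(u)+s,u),
$$

and define $\widetilde G^\flat$ in the same way from $\widetilde G$. Both are bounded in $C^\beta$, and $e_\alpha=\partial_s^j(G^\flat-\widetilde G^\flat)(0,\cdot)$.

Choose a bounded function $K_j$ supported in $[-1,1]$ with $\int s^iK_j(s)\,ds=j!\,\mathbf 1\{i=j\}$ for $0\le i\le b$. Let $\Pi_h$ be the $L^2(U)$ projection onto functions that are polynomials of degree at most $b$ on each dyadic cell of side $h$. Its kernel $\Pi_h(u,u')$ is bounded by $Ch^{-D}$ and vanishes unless $u$ and $u'$ share a cell. Define

$$
S_h\Psi=\Pi_h\Big[h^{-1-j}\int K_j(s/h)\Psi(s,\cdot)\,ds\Big].
$$

For a polynomial $\Psi$ of degree at most $b$, this equals $\partial_s^j\Psi(0,\cdot)$. Hence, for $\Psi$ bounded in $C^\beta$,

$$
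|S_h\Psi-\partial_s^j\Psi(0,\cdot)|\le Ch^{\beta-j}. \tag{S9}
$$

On a clean fold with observations $Z=((t',u'),y)$, an unbiased estimator $\widehat S_h(u)$ of $S_hG^\flat(u)$ is the average of

$$
\mathbf 1\{u'\in U\}\,\Pi_h(u,u')\,h^{-1-j}K_j\Big(\frac{t'-\widetilde\tau(u')}h\Big)\,\partial_\nu^{\alpha'}\nabla_\nu W(\widetilde\nu(u'),y).
$$

Let $\widehat e_h=\widehat S_h-S_h\widetilde G^\flat$ for $h\le h_0$, and set $\widehat e_{2h_0}=0$. Define the normalized increments

$$
\xi_h=h^{|\alpha|}(\widehat e_h-\widehat e_{2h}).
$$

We use the $O(\log n)$ dyadic scales from $h_0$ down to the first one with $h^{\beta-b}\le1/n$. The increments have three properties.

1. The function $\xi_h$ is a polynomial of degree at most $b$ on each cell of side $h$.
2. Up to a known function, $\xi_h(u)$ is a fold average of terms $\omega(u,Z)$ with $|\omega|\le Ch^{-p}$. These vanish unless $|u'-u|_\infty\le2h$ and $|t'-\widetilde\tau(u')|\le2h$.
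3. The clean mean $\bar e_h=\mathbb E\xi_h$ satisfies $|\bar e_h|\le Ch^\beta$ on $U_g$, and $e_\alpha=\sum_hh^{-|\alpha|}\bar e_h+O(1/n)$. This follows from (S9) and Lemma S2.

Expand the integral of (S8) over $U_g$ into scales. Up to $O(1/n)$, it is a sum of $O(\log^kn)$ terms

$$
T_{\mathbf h}=\prod_ih_i^{-|\alpha_i|}\int_{U_g}a\prod_i\bar e_i .
$$

Here $\bar e_i$ is the mean increment of factor $i$ at scale $h_i$, and the factors are relabeled so that $h_0\ge h_1\ge\dots\ge h_k$. By (S8), $\prod_ih_i^{-|\alpha_i|}\le h_k^{1-k}$.

Put $\sigma(h)=(Nh^p)^{-1/2}$ and $\bar\sigma=\sigma+\sigma^2$. Then $h^\beta\le\sigma(h)$ for $h\le h_0$, and $\sigma(h_0)\asymp\bar\sigma(h_0)\asymp\delta$. Define

$$
\begin{aligned}
\mathsf{size}(\mathbf h)&=h_k^{1-k}\prod_{i\le k}h_i^\beta,\\
\mathsf{noise}(\mathbf h)&=h_k^{1-k+D/2}\prod_{i\le k}\sigma(h_i),\\
\mathsf{cont}(\mathbf h)&=\bar\varepsilon\,h_k^{-k}\prod_{i<k}\bar\sigma(h_i).
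\end{aligned}
$$

Property 3 gives $|T_{\mathbf h}|\le C\,\mathsf{size}(\mathbf h)$.

We now construct the estimator of $T_{\mathbf h}$ from one block. Compute the increment $\xi_i$ of factor $i$ from fold $i$. Let $[\cdot]_v$ denote truncation to $[-v,v]$, and let $\Pi_h^*$ be the analogue of $\Pi_h$ of degree $b^2$. Take $\Gamma=C_2\log n$ with $C_2$ large.

Start with $V_{k+1}=a$ and a constant $v_{k+1}\ge\|a\|_\infty$. For $i=k,\dots,1$, set

$$
v_i=\Gamma\,\bar\sigma(h_{i-1})\frac{h_{i-1}}{h_i}\,v_{i+1},\qquad
V_i=\Big[\Pi^*_{h_{i-1}}\big([\xi_i]_{\Gamma\bar\sigma(h_i)}V_{i+1}\big)\Big]_{v_i}.
$$

The estimator is $\widehat T_{\mathbf h}=\prod_ih_i^{-|\alpha_i|}\int_UV_1$. It does not require knowledge of $U_g$.

**Lemma S3.** *There is a variable $\mathcal Z_{\mathbf h}$, depending only on the clean block, with $(\mathbb E\mathcal Z_{\mathbf h}^2)^{1/2}\le C\,\mathsf{noise}(\mathbf h)$ and the following property. Outside an event of probability $O(n^{-4})$, if the replaced fraction in each fold is at most $\bar\varepsilon$, then*

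$$
|\widehat T_{\mathbf h}-T_{\mathbf h}|\le|\mathcal Z_{\mathbf h}|+C\Gamma^k\,\mathsf{cont}(\mathbf h).
$$

*Proof.* **Step I: truncation is inactive on good cells for clean data.** By properties 1–3 and Bernstein's inequality, $|\xi_i|\le\Gamma\bar\sigma(h_i)$ on $U_g$ with the required probability. Here and below, the supremum over a cell is controlled by finitely many polynomial coefficients, and there are polynomially many cells.

Next condition on $V_{i+1}$, which depends only on the folds after $i$ and is bounded by $v_{i+1}$. On $U_g$, the mean of $\Pi^*_{h_{i-1}}(\xi_iV_{i+1})$ is at most $Ch_i^\beta v_{i+1}\le C\bar\sigma(h_{i-1})v_{i+1}$ in absolute value.

Put $\upsilon=h_{i-1}^Dh_i$. By property 2, the summands of this projection are bounded by $Cv_{i+1}/\upsilon$ and are nonzero with probability at most $C\upsilon$. Bernstein's inequality bounds its fluctuation by

$$
Cv_{i+1}\log n\,\{(N\upsilon)^{-1/2}+(N\upsilon)^{-1}\}\le Cv_{i+1}\log n\;\bar\sigma(h_{i-1})\frac{h_{i-1}}{h_i}.
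$$

For large $C_2$, no truncation is therefore active on $U_g$.

The product $\xi_1\cdots\xi_{i-1}$ is a polynomial of degree at most $b^2$ on each cell of side $h_{i-1}$. The projections can thus be removed one at a time, giving $\int_{U_g}V_1=\int_{U_g}a\prod_i\xi_i$ for clean data. Define

$$
\mathcal Z_{\mathbf h}=\prod_ih_i^{-|\alpha_i|}\int_{U_g}a\Big(\prod_i\xi_i-\prod_i\bar e_i\Big),
$$

using the clean increments.

**Step II: variance.** For a fixed $f\in L^2(U)$, property 2 and the Cauchy–Schwarz inequality give

$$
\mathbb E\Big\{\int f(\xi_i-\bar e_i)\Big\}^2\le C\sigma^2(h_i)h_i^D\|f\|_2^2 .
$$

Also $\mathbb E\xi_i(u)^2\le C\sigma^2(h_i)$ on $U_g$. Write

$$
\prod_i\xi_i-\prod_i\bar e_i=\sum_i\xi_1\cdots\xi_{i-1}(\xi_i-\bar e_i)\bar e_{i+1}\cdots\bar e_k .
$$

By independence of the folds, the integral of term $i$ against $a$ over $U_g$ has $L^2$ norm at most

$$
Ch_i^{D/2}\prod_{l\le i}\sigma(h_l)\prod_{l>i}h_l^\beta .
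$$

For $i<k$, use $h_l^\beta\le\sigma(h_l)$ together with

$$
h_k^\beta\le\sigma(h_k)(h_k/h_0)^{\beta+p/2}\le\sigma(h_k)(h_k/h_i)^{D/2}.
$$

Each term is then at most $Ch_k^{D/2}\prod_l\sigma(h_l)$. This proves the bound on $\mathcal Z_{\mathbf h}$.

**Step III: bad cells.** We always have

$$
|V_1|\le v_1\le C\Gamma^k\delta\,(h_0/h_k)\prod_{i<k}\bar\sigma(h_i).
$$

By (S6), the bad cells contribute at most $C\Gamma^k\,\mathsf{cont}(\mathbf h)$ to the clean estimator.

**Step IV: outliers.** Let primes denote quantities computed from the observed data. Property 2 gives $\|\xi_i-\xi_i'\|_1\le C\bar\varepsilon/h_i$. Truncation is 1-Lipschitz, and the projections are uniformly bounded on $L^1$. Hence

$$
\|V_i-V_i'\|_1\le C\frac{\bar\varepsilon}{h_i}v_{i+1}+C\Gamma\bar\sigma(h_i)\|V_{i+1}-V_{i+1}'\|_1 .
$$

Now $V_{k+1}=V'_{k+1}$ and $v_{i+1}=v_{k+1}(h_i/h_k)\prod_{l=i}^{k-1}\Gamma\bar\sigma(h_l)$. Iteration yields

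$$
\|V_1-V_1'\|_1\le C\Gamma^{k-1}\bar\varepsilon h_k^{-1}\prod_{i<k}\bar\sigma(h_i).
$$

Multiplying by $h_k^{1-k}$ and combining the four steps proves the lemma. ∎

### S2.3 Reduction to six terms

**Lemma S4.** *If $1\le k\le b+1$ and $h_0\ge h_1\ge\dots\ge h_k>0$, then*

$$
\min\{\mathsf{size}(\mathbf h),\ \mathsf{noise}(\mathbf h)+\mathsf{cont}(\mathbf h)\}\le C\psi(N,\bar\varepsilon).
$$

*Proof.* Expanding $\bar\sigma=\sigma+\sigma^2$ writes $\mathsf{noise}+\mathsf{cont}$ as a bounded number of monomials in $\mathbf h$. It suffices to treat one such monomial $\mathsf m$.

In the coordinates $\log(h_0/h_i)$, the domain is a simplicial cone. On its edge number $j\in\{0,\dots,k-1\}$, the last $j+1$ scales equal some $h\le h_0$ and the others equal $h_0$. As $h$ decreases along an edge, $\mathsf{size}$ decreases to zero because $k-1<\beta$, while $\mathsf m$ increases to infinity.

The logarithms of both functions are affine. If $\mathsf m\ge\mathsf{size}$ at the apex, then $\min(\mathsf{size},\mathsf m)$ is largest there. Otherwise it is largest on the simplex $\{\mathsf m=\mathsf{size}\}$, and hence at a vertex of that simplex. In both cases it suffices to consider the edges.

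On edge $j$, the minimum is at most a constant times

$$
(\delta/h)^{k-1-j}\,h^{-j}\min\Big\{h^{(j+1)\beta},\ \max\big(h^{D/2}\sigma^{j+1},\ \bar\varepsilon h^{-1}\sigma^{j},\ \bar\varepsilon h^{-1}\sigma^{2j}\big)\Big\},
$$

where $\sigma=\sigma(h)$. If $h\le\delta$, the first entry of the minimum bounds this by $\delta^{\beta+j(\beta-1)}\le\delta^\beta$. This is the third term of $\psi(N,\bar\varepsilon)$, up to a constant.

If $h>\delta$, drop the factor $(\delta/h)^{k-1-j}$. For each entry of the maximum, the remaining expression is largest where that entry equals $h^{(j+1)\beta}$. Write $\bar\varepsilon=N^{-\kappa}$. The value at the crossing is $N^{-r_j}$, where

$$
r_j=\{\beta+j(\beta-1)\}\frac{a_0+j}{a_1+ja_2}.
$$

For the three entries, $(a_0,a_1,a_2)$ is respectively

$$
(1,\ 2\beta+1,\ 2\beta+p),\qquad(2\kappa,\ 2\beta+2,\ 2\beta+p),\qquad(\kappa,\ \beta+1,\ \beta+p).
$$

The cases $j=0$ and $j=1$ give exactly the other five terms of $\psi(N,\bar\varepsilon)$.

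Let $N^{-r}$ be the largest term of $\psi(N,\bar\varepsilon)$. It remains to show $r_j\ge r$ for $j\ge2$. Such $j$ occur only when $\beta>2$. Consider the convex quadratic

$$
\Phi(j)=\{\beta+j(\beta-1)\}(a_0+j)-r(a_1+ja_2).
$$

We know that $\Phi(1)\ge0$, which implies $ra_2\le(2\beta-1)(1+a_0)$. Also $r\le(4\beta-2)/(4\beta+p+1)$ implies $ra_2\le2(2\beta-1)$. With $a_*=\min(a_0,1)$, it follows that

$$
\Phi(2)-\Phi(1)=4\beta-3+(\beta-1)a_0-ra_2\ge2\beta-2-\beta a_*\ge\beta-2>0 .
$$

By convexity, $\Phi(j)\ge0$ for all $j\ge2$, as required. ∎

### S2.4 Completion of the proof

In each block, estimate $T_{\mathbf h}$ by $\widehat T_{\mathbf h}$ if $\mathsf{noise}+\mathsf{cont}\le\mathsf{size}$, and by zero otherwise. Add these estimates over all scales, monomials and cubes, and add $\widetilde\ell(\rho)$. Let $\widehat\ell(\rho)$ be the median of the $B$ results, truncated to $[0,1]$.

Put $\Psi_n=C(\log n)^C\psi(N,\bar\varepsilon)$. By (S7) and Lemmas S2–S4, each block has error at most $\Psi_n+\sum|\mathcal Z_{\mathbf h}|$, outside the exceptional events. The sum runs over the retained terms and has $L^2$ norm at most $\Psi_n$.

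These sums are independent across blocks, and each exceeds $2\Psi_n$ with probability at most $1/4$. By Hoeffding's inequality, more than half of them are at most $2\Psi_n$, except with probability $e^{-B/8}\le n^{-4}$. The median then has error at most $3\Psi_n$.

Apply this on a grid in $I$ of mesh $1/n$, and extend $\widehat\ell$ by the nearest grid value. A union bound and the Lipschitz continuity of $\ell$ give risk at most $3\Psi_n+C/n$.

Finally, inspection of (1) shows that $\psi(n,1/n)\le C\psi(n,0)$. Hence $\psi(N,\bar\varepsilon)\le C(\log n)^C\psi(n,\varepsilon)$, which proves Theorem 3. ∎

## S3. Proofs of Theorems 2 and 4 and Corollary 1

### S3.1 A reduction to Poisson counts

Write $t=x_1-1/2$ and $u=(x_2,\dots,x_p)$. Scales $h$ below are rounded down to dyadic values. Divide $[0,1]^D$ into $J=h^{-D}$ cells with lower corners $u_j$, and put

$$
\phi_j(t,u)=\zeta(t/h)\,\chi((u-u_j)/h),\qquad n_h=n\int\phi_j\asymp nh^p .
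$$

Here $\zeta$ and $\chi$ are smooth, take values in $[0,1]$, and have compact supports in $(-1,1)$ and $(0,1)^D$. We require $\chi=1$ on a set of measure at least $3/4$. On $[-1/4,1/4]$, we take either $\zeta=1$ (a *flat* bump) or $\zeta(s)=(1+s)/2$ (a *sloped* bump).

In all constructions $Y$ has finitely many values, and $P_\theta$ is the normalization of a measure $\mu_\theta$ of mass at least $4/3$. At one distinguished value of $Y$, the density of $\mu_\theta$ is $f_*+\sum_j\theta_j\phi_j$, where $f_*\ge1/4$ and $|\theta_j|\le1/4$. The other densities do not depend on $\theta$. Let $\rho_0\in I$ be a fixed threshold.

**Lemma S5.** *Under each of two priors, let $(\theta_j,\gamma_j)$ be independent and identically distributed. Assume that $P_\theta\in\mathcal P'$, $\gamma_j\ge0$ and $2h\,\mathbb E\gamma_1\le\varepsilon/20$. Suppose also that:*

*(i) under the respective priors, $\ell(\rho_0)$ belongs with probability at least $19/20$ to two intervals at distance $s$;*

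*(ii) the two marginal laws of the conditionally independent counts $N_j\sim\mathrm{Poisson}\{n_h(1/4+\theta_j+\gamma_j)\}$ are within total variation distance $1/4$.*

*Then $\mathcal R_n(\varepsilon;\mathcal P')\ge s/8$ for large $n$.*

*Proof.* Add the density $\sum_j\gamma_j\phi_j$ to $\mu_\theta$ at the distinguished value. By Markov's inequality, the added mass is at most $\varepsilon$ with prior probability at least $19/20$. On that event, the normalized measure is an $\varepsilon$-contamination of $P_\theta$.

A Poisson process with $n$ times this measure as its intensity can be generated from the counts without knowing $(\theta,\gamma)$. Draw $N_j$ points with density proportional to $\phi_j$, and superpose an independent process for the remaining, fixed intensity. With probability $1-o(1)$, the process has at least $n$ points. A random selection of $n$ of them is an independent sample from the normalized measure.

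An estimator with risk $\mathcal R$ thus yields a test whose two error probabilities sum to at most $4\mathcal R/s+1/5+o(1)$. By (ii), this sum is at least $3/4$. ∎

To verify (ii), let $f_V$ be the mass function of a Poisson mixture with bounded mixing variable $V$. Let $f_v$ be the Poisson mass function with mean $v>0$. The identity $\sum_if_{v'}(i)f_{v''}(i)/f_v(i)=e^{(v'-v)(v''-v)/v}$ gives

$$
\sum_i\frac{\{f_V(i)-f_{V'}(i)\}^2}{f_v(i)}=\sum_{l\ge1}\frac{\{\mathbb E(V-v)^l-\mathbb E(V'-v)^l\}^2}{v^l\,l!}. \tag{S10}
$$

The left side bounds the squared $L^1$ distance between $f_V$ and $f_{V'}$.

Put $K=\lceil\log n\rceil$. Suppose that $V$ and $V'$ lie within $C\sqrt v$ of $v$ and share their first $K$ moments. Then (S10) is at most $4\sum_{l>K}C^{2l}/l!$, which is smaller than every fixed power of $1/n$. Hence (ii) holds whenever $J$ is polynomial in $n$. We call this the *moment criterion*.

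### S3.2 Proof of Theorem 4

Let $y_0$ and $y_1$ lie at signed distances $-s_0$ and $s_0$ from $\nu_0$, on the geodesic in the direction $\nabla\Lambda(\nu_0)$. Here $s_0$ is small and fixed. Give them densities $1$ and $1+f(x)$.

The conditional mean lies on this geodesic, at signed distance $s_0f/(2+f)$ from $\nu_0$. Thus, for $\rho_0=\Lambda(\nu_0)$,

$$
L(\rho_0)=\{f\ge0\}.
$$

All functions $f$ below are bounded in $C^\beta$ and close to $t$ in $C^1$. Conditions (E1) and (E3) then hold for large $A$ and short $I$. Condition (E2) also holds: the cost is strongly convex on a fixed ball about $\nu_0$, and outside that ball it exceeds its minimum by a constant. So these laws belong to $\mathcal P^\circ$.

It suffices to prove the bound for the largest term of (1).

**The first and fourth terms.** Compare $f=t$ with $f=t+ch^\beta\zeta(t/h)$, where $\zeta$ is flat and $c$ is small. The two volumes differ by $ch^\beta$.

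For $h\asymp n^{-1/(2\beta+1)}$, the Kullback–Leibler divergence between the samples is at most $Cc^2nh^{2\beta+1}$, which is small. For $h\asymp\varepsilon^{1/(\beta+1)}$, the second law is an $\varepsilon$-contamination of the first. Le Cam's two-point argument gives both terms.

**The second, fifth and sixth terms.** Each of these has the form $h^{2\beta-1}$, with $h$ equal respectively to

$$
n^{-2/(4\beta+p+1)},\qquad(\varepsilon^2/n)^{1/(4\beta+p+2)},\qquad(\varepsilon/n)^{1/(2\beta+p+1)}.
$$

Put $R=\max\{(nh^p)^{-1/2},(nh^p)^{-1}\}$. In the last two cases, $h^{2\beta+1}\le\varepsilon R$. If the term in question is the largest, comparison with the fourth term gives $\varepsilon\le h^{\beta+1}$, and hence $h^\beta\le R$.

In all three cases, therefore, $h\le n^{-1/(2\beta+p)}$. Comparison with the first term now yields $p\ge2\beta-1/\beta$. In particular,

$$
D/2>\beta-1. \tag{S11}
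$$

The inequalities $h^{2\beta+1}\le\varepsilon R$ and $h^\beta\le R$ persist when $h$ is rounded down.

Take $f=t+\sum_j\theta_j\phi_j$ with sloped bumps and $|\theta_j|\le h^\beta$. Solving $f=0$ for $t$ gives

$$
\ell(\rho_0)=\frac12+h^D\sum_j\int\frac{\theta_j\chi/2}{1+\theta_j\chi/(2h)} .
$$

Under the first prior, let $\theta_j=0$, so that $\ell(\rho_0)=1/2$. Under the second, let $\theta_j$ be symmetric on $\{-\vartheta,0,\vartheta\}$ and nonzero with probability at least $1/2$. Then $\ell(\rho_0)$ has mean at most $1/2-c\vartheta^2/h$ and standard deviation at most $\vartheta h^{D/2}$.

By (S11) and Chebyshev's inequality, part (i) of Lemma S5 holds with $s\asymp\vartheta^2/h$, provided $\vartheta$ is at least a constant multiple of $h^\beta/K^2$.

For the second term, take $\gamma_j=0$ and $\theta_j=\pm\vartheta$ with $\vartheta=ch^\beta$. By (S10) with $v=n_h/4$, the $\chi^2$ divergence for one count is $\cosh(4n_h\vartheta^2)-1$. The sum over cells is at most $Cc^4n^2h^{4\beta+p+1}$, which is small. This proves (ii) and gives $s\asymp h^{2\beta-1}$.

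For the fifth and sixth terms, take $\vartheta=ch^\beta/K^2$ with $c$ small, so that $2K^2\vartheta\le R$. Let $\mathfrak q$ be a polynomial of degree at most $K$, bounded by one on $[0,R]$. Markov's inequality for polynomials (DeVore and Lorentz, 1993) gives $|\mathfrak q^{(l)}(0)|\le(2K^2/R)^l$. Consequently,

$$
\Big|\frac{\mathfrak q(\vartheta)+\mathfrak q(-\vartheta)}2-\mathfrak q(0)\Big|\le\Big(\frac{2K^2\vartheta}R\Big)^2 .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\varsigma_+-\varsigma_-$ on $[0,R]$ with at most that total variation. The functional vanishes on constants. The two parts therefore have a common mass $w\le2K^4\vartheta^2/R^2\le1/2$.

Write $\mathbf d_x$ for the unit mass at $x$. The probability measures

$$
\frac{\mathbf d_0+\varsigma_+}{1+w}\qquad\text{and}\qquad\frac{(\mathbf d_\vartheta+\mathbf d_{-\vartheta})/2+\varsigma_-}{1+w}
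$$

share their first $K$ moments. Use them as the two laws of $\theta_j+\gamma_j$. The atoms at $\pm\vartheta$ in the second law represent signal, with $\gamma_j=0$. All other mass represents contamination, with $\theta_j=0$. Under both priors,

$$
2h\,\mathbb E\gamma_1\le2hwR\le4c^2h^{2\beta+1}/R\le\varepsilon/20 .
$$

The Poisson means lie within $C\sqrt v$ of $v=\max(n_h/4,1)$, so the moment criterion applies. Lemma S5 gives the lower bound $ch^{2\beta-1}/K^4$.

**The third term.** If this term is the largest, comparison with the first gives $p\ge2\beta^2-\beta$. Hence $\beta+D/2>\beta^2$.

Take flat bumps, $h\asymp n^{-1/(2\beta+p)}$ and $a=h^\beta/\{\pi(K+1)\}$, where $\pi$ now denotes the usual constant. Set $\gamma_j=0$ and

$$
f=t+a^\beta\cos(t/a)+\sum_j\theta_j\phi_j .
$$

Under prior $i\in\{0,1\}$, let $\theta_j=\pi al$ with probability $2^{-K}\binom{K+1}{l}$, for $0\le l\le K+1$ and $l\equiv i\pmod 2$. Differences of order $K+1$ annihilate polynomials of degree $K$, so these priors share $K$ moments. Since $n_hh^{2\beta}\le C$, the moment criterion applies with $v=n_h/4$.

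Over cell $j$, the root of $f$ is $-\theta_j\chi-a^\beta\cos(\theta_j\chi/a)+O(a^{2\beta-1})$. Therefore

$$
\ell(\rho_0)=\frac12+h^D\sum_j\theta_j\int\chi+a^\beta h^D\sum_j\int\cos(\theta_j\chi/a)+O(a^{2\beta-1}).
$$

The term that is linear in $\theta$ has the same mean under both priors. Its standard deviation is at most $h^{\beta+D/2}=o(a^\beta)$.

Recall that $\chi=1$ on a set of measure at least $3/4$. Each cosine integral is therefore at least $1/2$ under prior $0$, and at most $-1/2$ under prior $1$. Lemma S5 applies with $s\asymp a^\beta\asymp n^{-\beta^2/(2\beta+p)}K^{-\beta}$. This completes the proof. ∎

### S3.3 Proof of Theorem 2

Let $o$ be the center of the tripod. Give the five responses

$$
(1,o),\quad(-1,o),\quad(0,e_1),\quad(0,e_2),\quad(0,e_3)
$$

the densities $1+f$, $1$, $2+g$, $1$ and $1$. Put $S=6+f+g$.

Minimize the cost separately on the interval and on each leg. For small $g$, the mean has first coordinate $f/S$ and lies on the first leg at distance $g_+/S$ from $o$. Hence

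$$
\Delta=(1+f/S)^2+(1-g_+/S)^2 .
$$

Suppose $f$ and $g$ are bounded in $C^\beta$, and $f-t$ and $g$ are small in $C^1$. Then (E1) and (E3) hold for large $A$ and short $I$. Condition (E2) holds because $\Omega$ is a Hadamard space.

When $g=0$, we have $L(2)=\{f\ge0\}$. The two-point arguments of Section S3.2 give the lower bound $c\{n^{-\beta/(2\beta+1)}+\varepsilon^{\beta/(\beta+1)}\}$. This settles the case $p=1$.

For $p\ge2$, take $f=t$ and $g=\sum_j\theta_j\phi_j$, with flat bumps, $h\asymp n^{-1/(2\beta+p)}$ and $|\theta_j|\le h^\beta$. The equation $\Delta=2$ reads $2S(t-g_+)+t^2+g_+^2=0$. Its root is $t=g_++O(h^{2\beta})$, so

$$
\ell(2)=\frac12-h^D\sum_j(\theta_j)_+\int\chi+O(h^{2\beta}).
$$

By Bernstein's theorem, the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $K$ is at least $c/K$ (DeVore and Lorentz, 1993). Hahn–Banach duality gives two laws on $[-h^\beta,h^\beta]$ with the same first $K$ moments, whose values of $\mathbb E|\theta_j|$ differ by at least $ch^\beta/K$. Their values of $\mathbb E(\theta_j)_+$ differ by half as much.

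The term in $\ell(2)$ involving $(\theta_j)_+$ has standard deviation at most $h^{\beta+D/2}=o(h^\beta/K)$. Apply the moment criterion and Lemma S5 with $\gamma_j=0$ and $s\asymp h^\beta/K$. ∎

### S3.4 Proof of Corollary 1

Substitute $\beta=2$ in (1). The exponent $6/(p+9)$ of the second term is never below $r_0=\min\{2/5,4/(p+4)\}$. This gives the formula for $r$.

The minimum of the last two exponents is concave and increasing in $\kappa$, and is positive at zero. It therefore falls below $\min(r_0,2\kappa/3)$ somewhere if and only if it does so at $\kappa=3r_0/2$.

For $p\le6$, both exponents exceed $2/5$ at that point. For $p\ge6$, their ratios to $r_0$ there are

$$
\frac{3(p+16)}{4(p+10)}\qquad\text{and}\qquad\frac{3(p+10)}{4(p+5)} .
$$

The smaller ratio is below one exactly when $p>8$. ∎
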